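# Grokking the Opposite Rule in ReLU Networks for Polygon Cluster Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On high-dimensional XOR cluster data, a two-layer ReLU network trained by gradient descent (GD) first memorizes the training set and later "groks" the labeling rule. We ask whether the rule it groks must be the right one. The XOR clusters form a square with alternating labels. We replace the square by a regular $4k$-gon and keep the network and the training regime. For the octagon, with a balanced training set and no label noise, we prove that the network fits all training points after one step, and that from the third step onward its test accuracy is exponentially close to **zero**. For every $k$ and every noise rate below $1/2$, we give an explicit sign that says, step by step, whether the network computes the true rule or its negation. The sign changes $\Omega(\sqrt k)$ times as $k$ grows, and the final rule is correct if and only if $k\equiv0,1\pmod 4$. The proof shows that the first three steps of GD fix the set of clusters from which a neuron will ever learn.

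## 1 Introduction

Xu, Wang, Frei, Vardi and Hu [XWF+23] proved that two phenomena occur together when a two-layer ReLU network is trained on XOR cluster data:

- **Benign overfitting:** the network interpolates noisy labels and yet has nearly optimal test error.
- **Grokking** [PBE+22]: good test performance arrives only after the training set has been fitted.

Their explanation is that neurons gradually align with cluster means of their own class. This explanation does not appear to depend on there being four clusters. It suggests that on similar data the network should either generalize or, if alignment fails, stay near chance. We ask whether there is a third outcome:

> *Can an interpolating network leave chance level in the wrong direction, and learn the negation of the labeling rule?*

We show that it can. Place $4k$ Gaussian clusters at the vertices of a regular polygon and label them alternately, so that $k=1$ is XOR. When the clusters are equally represented in the training set, we prove the following.

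(i) **Grokking the opposite rule.** For eight clusters and clean labels, the training accuracy is 100% at every step $t\ge1$ and the training loss tends to zero. The test accuracy is near 0% at every step $t\geq 3$.

(ii) **A law modulo four.** For every $k$ and every noise rate below $1/2$, the test accuracy eventually stays near 100% if $k\equiv0,1\pmod4$, and near 0% otherwise.

(iii) **Repeated reversals.** Before it settles, the test accuracy switches between these extremes at least $\sqrt k/13-3$ times, at steps given by a closed formula.

For an i.i.d. training set, these conclusions hold with probability bounded away from zero. With high probability, over a long initial period, the same formula gives the sign of the correlation between the output and the test label.

The failure in (i) is not a failure to align. In the plane of the cluster means, almost every neuron ends up pointing at a mean of its own class. The data are also easy for the architecture, since negating the trained network gives an almost perfect classifier.

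### 1.1 Additional Related Work

**XOR and benign overfitting.** The closest work is [XWF+23], which treats $k=1$ for $t\le\sqrt n$. Other guarantees for XOR-type data cover early-stopped GD [FCB23], online SGD [Gla23] and convolutional networks [MZC23]. The negative result in [MZC23] is a constant excess error when the signal is weak. Our signal is strong, and our error is near one. This lies outside the range from "benign" to "catastrophic" (chance-level) overfitting described in [MSA+22].

**Losing generalization.** Ungrokking [VSK+23], misgrokking [LJL+24] and anti-grokking [PM26] all describe a model that generalizes and then ceases to. In the experiments of [PM26], for example, accuracy falls back toward chance. Our network retains the rule but reverses its sign.

**Accuracy below chance.** Anti-learning is known on held-out points of special finite configurations [KC05]. Interpolating networks with the worst possible test error can be constructed [MS19], or found by training on corrupted data [MO19]. We know of no earlier proof that GD with a small step size, from a random initialization and on clean labels, produces a ReLU network with in-distribution test error tending to one.

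**Techniques we borrow.** Two observations come from [XWF+23]. The network is almost linear after one step. Also, a neuron keeps the active samples of its own class and expels the others. Expanding weights in the training points follows [CCBG22, KCG23], and [KCG23] shows that the leading coefficients stay within a constant factor of each other for all time. We need a sharper form of that balance, which we prove below.

## 2 Preliminaries

### 2.1 Notation

Fix an integer $k\ge1$ and a noise rate $\eta\in[0,1/2)$. Set
$$\theta=\frac{\pi}{2k},\qquad \zeta=e^{\mathrm i\theta},\qquad \lambda=1-2\eta,\qquad d=\lambda\tan\frac\theta2 .$$
We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$.

From here on, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $(k,\eta)$. We fix any $\varepsilon>0$ that is small enough given $(k,\eta)$, and take $C$ large enough given $(k,\eta,\varepsilon)$. The symbol $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in all parameters other than $(k,\eta,\varepsilon)$.

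### 2.2 Data Generation Setting

Let $\mu_1,\mu_2\in\mathbb R^p$ be orthogonal with common norm $\|\mu\|$, and let $\Pi$ be the projection onto their span. For $\ell\in\mathbb Z_{4k}$, put $\nu_\ell=\cos(\ell\theta)\mu_1+\sin(\ell\theta)\mu_2$.

**Definition 2.1 (Polygon cluster data).** Draw $\ell$ uniformly from $\mathbb Z_{4k}$. Let $x=\nu_\ell+\xi$ with $\xi\sim N(0,I_p)$, and let $\tilde y=(-1)^\ell$. The law of $(x,\tilde y)$ is $P_{\rm clean}$. The observed label $y$ is $\tilde y$, flipped independently with probability $\eta$.

Since $(x,\tilde y)$ and $(-x,\tilde y)$ have the same law, every classifier $\operatorname{sgn}\langle L,\cdot\rangle$ with $L\ne0$ has error exactly $1/2$.

A training set consists of pairs $(\ell_i,y_i)_{i\le n}$ and inputs $x_i=\nu_{\ell_i}+\xi_i$. The $\xi_i$ are i.i.d. $N(0,I_p)$ and independent of the pairs. Let $n_{\ell,y}$ count the samples with $(\ell_i,y_i)=(\ell,y)$, and define
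$$q_{\ell,y}=\frac{1+\lambda y(-1)^\ell}{8k},\qquad \Delta=\frac1{\sqrt n}\max_{\ell,y}|n_{\ell,y}-nq_{\ell,y}|.$$
The training set is *balanced* if $\Delta\le\varepsilon$, as it is under stratified sampling. It is *i.i.d.* if the pairs are drawn independently from $q$.

### 2.3 Neural Network, Loss Function, and Training Procedure

The network and algorithm are those of [XWF+23]. With $\phi(z)=\max\{z,0\}$, let
$$f(x;W)=\sum_{j=1}^m a_j\phi(\langle w_j,x\rangle),\qquad \widehat L(W)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(x_i;W)}\big).$$
The weights $a_j=\sigma_j/\sqrt m$ have independent uniform signs $\sigma_j$ and are not trained. The $w_j^{(0)}$ are independent $N(0,\omega_{\rm init}^2I_p)$. We iterate $W^{(t+1)}=W^{(t)}-\alpha\nabla\widehat L(W^{(t)})$, with $\phi'(0)=0$.

## 3 Main Results

We assume $n\ge C$ and the following.

- **(A1)** $\|\mu\|^2\ge C\sqrt{np\log n}$.
- **(A2)** $p\ge Cn\|\mu\|^2$.
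- **(A3)** $0<\alpha\le n/(Cp)$.
- **(A4)** $0<\omega_{\rm init}\le\alpha\|\mu\|^2/(C\sqrt n\,mp)$.
- **(A5)** $m\ge C\log n$.

These ask for a strong signal, nearly orthogonal inputs, a small step, an initialization that the first step dominates, and logarithmic width. For large $n$ they follow, with $C=n^{0.005}$, from the assumptions of [XWF+23]. Our results therefore cover the whole parameter range of that paper.

For real $t\ge3$, define
$$\psi(t)=\arctan\frac{(1-(-1)^kd)(t-1)}{(1+d)(t-3)+4d},\qquad \chi(t)=(-1)^{k+1}\operatorname{sgn}\sin\big(2k\psi(t)\big).$$

**Theorem 3.1.** *Assume (A1)–(A5), and fix balanced pairs $(\ell_i,y_i)_{i\le n}$. With probability $1-o(1)$ over the inputs and the initialization:*

- *The network classifies every training point correctly at every step $t\ge1$, and $\widehat L(W^{(t)})\to0$.*
- *If also $m\ge C\|\mu\|^4/p$, the test error at $t=1$ is $\frac12+o(1)$.*
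- *At every step $t\ge3$ with $\chi(t)\ne0$,*
$$\mathbb P_{(x,\tilde y)\sim P_{\rm clean}}\Big(\operatorname{sgn}f(x;W^{(t)})=\chi(t)\,\tilde y\Big)\ge1-\exp\big(-\Omega(n\|\mu\|^4/p)\big).$$

Thus the network computes the true rule when $\chi(t)=1$ and the opposite rule when $\chi(t)=-1$. There is no upper limit on $t$. The next statement describes the sign.

**Proposition 3.2.**

(a) *For all large $t$, $\chi(t)=(-1)^{\lfloor k/2\rfloor}$.*

(b) *If $k=1$, then $\chi\equiv1$. If $k=2$, then $\chi(t)=\operatorname{sgn}\big(\frac{1+\sqrt2}{1-2\eta}-t\big)$.*

(c) *The sequence $\chi(3),\chi(4),\dots$ changes sign at least $\sqrt k/13-3$ times.*

So the final rule is right for $4,16,20,32,\dots$ clusters and reversed for $8,12,24,28,\dots$ clusters. On the octagon with $\eta=0.3$, the network generalizes at steps $3$ through $6$ and is wrong from step $7$ forever.

For i.i.d. data, put $t_1=\lfloor\varepsilon n/(\alpha p)\rfloor$. At the step sizes of [XWF+23], $t_1$ is at least of order $\varepsilon n^2$.

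**Theorem 3.3.** *Assume (A1)–(A5), and let the training set be i.i.d.*

(a) *With probability at least $c(k,\eta,\varepsilon)>0$, all conclusions of Theorem 3.1 hold, without the extra condition on $m$.*

(b) *With probability at least $1-\varepsilon^2-o(1)$, the network interpolates for $1\le t\le t_1$, its test error at $t=1$ is $\frac12+o(1)$, and $\mathbb E_{P_{\rm clean}}[\tilde yf(x;W^{(t)})]$ has sign $\chi(t)$ whenever $3\le t\le t_1$ and $\chi(t)\neq0$.*

(c) *Let $k=2$ and $\eta=0$. With probability at least $1/20$, the test error is at least $1-\exp(-\Omega(n\|\mu\|^4/p))$ for all $t$ between a universal constant and $t_1$.*

Part (b) shows that balance is not the cause of the reversal. Balance ensures that the negative correlation is shared by all the clusters.

## 4 Proof Sketch

Rescale the weights as $u_j=2n\sqrt m\,w_j/\alpha$. Write
$$z_i^{(t)}=y_if(x_i;W^{(t)}),\qquad \gamma_i^{(t)}=\frac{2}{1+e^{z_i^{(t)}}}\in(0,2),\qquad s_{ij}^{(t)}=\mathbb I\big(\langle u_j^{(t)},x_i\rangle>0\big).$$
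Sample $i$ is *active* for neuron $j$ when $s^{(t)}_{ij}=1$. The GD iterates satisfy
$$u_j^{(t)}=u_j^{(0)}+\sigma_j\sum_i\rho_{ij}^{(t)}y_ix_i,\qquad \rho_{ij}^{(t)}=\sum_{s<t}\gamma_i^{(s)}s_{ij}^{(s)}.\tag{1}$$
We use the following terms.

- The *planar part* of neuron $j$ is $v_j^{(t)}=\sigma_j\sum_i\rho_{ij}^{(t)}y_i\zeta^{\ell_i}\in\mathbb C$.
- The *clock* of sample $i$ is $G_i^{(t)}=\sum_{s<t}\gamma_i^{(s)}$. We put $\tau_t=\max_iG_i^{(t)}$, so that $0\le\rho^{(t)}_{ij}\le\tau_t$.
- Sample $i$ is a *friend* of neuron $j$ if $y_i=\sigma_j$, and a *foe* otherwise.
- $T_{ij}$ is the first time at which $i$ is active for $j$.

### 4.1 Properties of the Training Data and Random Initialization

**Lemma 4.1.** *With probability $1-o(1)$, for all $i,i'$:*

- **(B1)** $|\langle x_i,x_{i'}\rangle-\langle\nu_{\ell_i},\nu_{\ell_{i'}}\rangle-p\,\mathbb I(i=i')|\le16\sqrt{p\log n}$.
- **(B2)** $\|\Pi\xi_i\|\le4\sqrt{\log n}$.

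Assumptions (A1) and (A2) give $\|\mu\|^2\ge C^3n^2\log n$. Together with (B1), they also give
$$\frac p2\le\|x_i\|^2\le2p,\qquad|\langle x_i,x_{i'}\rangle|\le2\|\mu\|^2\ \ (i\ne i'),\qquad\Big\|\sum_i\rho_ix_i\Big\|\le2\sqrt{np}\,\max_i|\rho_i|.\tag{2}$$

Let $S_r$ be the open sector $\arg z\in(r\theta,(r+1)\theta)$. For $z\in S_r$, the product $\langle z,\zeta^\ell\rangle$ is positive for $\ell\in H_r=\{r-k+1,\dots,r+k\}$ and negative otherwise. Define
$$b=\sqrt{\frac2n}\sum_iy_i\zeta^{\ell_i},\qquad h_j=\sqrt{\frac8n}\,\sigma_j\sum_is_{ij}^{(0)}y_i\zeta^{\ell_i}.$$
Let $Q_r(b)$ be the mass of $S_r$ under $N(b,I_2)$. Since $\sum_\ell(-\zeta)^\ell=0$, we have $|b|=O(\Delta)$.

Neuron $j$ is *regular of type $(\sigma,r)$* if:

- $\sigma_j=\sigma$ and $h_j\in S_r$;
- $|\langle h_j,\zeta^\ell\rangle|\ge\varepsilon$ for all $\ell$;
- for each $(\ell,y)$, the number of initially active samples with $(\ell_i,y_i)=(\ell,y)$ is within $\varepsilon n$ of $nq_{\ell,y}/2$.

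Let $J_{\sigma,r}$ be the set of these neurons.

**Lemma 4.2.** *Suppose that (B1) holds and $\Delta\le1/\varepsilon$. With probability $1-o(1)$ over the initialization, for all $\sigma,r,i$:*

- **(C1)** $\sum_j\|u_j^{(0)}\|^2\le16n\|\mu\|^4/(C^2p)$.
- **(C2)** $|J_{\sigma,r}|/m=\frac12Q_r(\sigma b)+O(\varepsilon)$.
- **(C3)** $|\{j\in J_{\sigma,r}:s_{ij}^{(0)}=1\}|/m=\frac14Q_r(\sigma b)+O(\varepsilon)$.

A *good run* is one in which $\Delta\le1/\varepsilon$ and (B1), (B2), (C1)–(C3) hold. By (C2), all but an $O(\varepsilon)$ fraction of the neurons are then regular.

### 4.2 Proof Sketch for Theorem 3.1

#### 4.2.1 The Octagon

Near-orthogonality leads to three rules. An active friend stays active. An active foe contributes essentially one gradient step. A sample that has never been active responds only to the planar part of the neuron.

Take $k=2$, $\eta=0$ and a positive neuron. The positive clusters lie at $0^\circ,90^\circ,180^\circ,270^\circ$. The initially active samples cancel by symmetry. While the clocks read approximately $t$, the remaining samples produce the following path.

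| Step | Planar part, in units of $n/16$ | Direction | Clusters newly activated |
|---|---|---|---|
| $1$ | small | between $0^\circ$ and $45^\circ$, say | $-45^\circ,0^\circ,45^\circ,90^\circ$ |
| $2$ | $(1-\sqrt2,\ 1)$ | $112.5^\circ$ | $135^\circ,180^\circ$ |
| $t\ge3$ | $(1-\frac1{\sqrt2},\ t-1-\frac1{\sqrt2})$ | approaching $90^\circ$ | none |

The foes turn the neuron through about a right angle, and it picks up a third cluster of friends. The friends at $0^\circ$ and $180^\circ$ cancel, so the neuron aligns with the positive cluster at $90^\circ$.

By symmetry, on test points the network approaches a positive multiple of $\sum_\ell(-1)^\ell\phi(\langle\nu_\ell,x\rangle)$. At a positive cluster mean this equals $(1-\sqrt2)\|\mu\|^2<0$. Each cluster is outvoted by its two neighbors.

#### 4.2.2 The Ideal Neuron

For a type $(\sigma,r)$, let $c_\ell=\frac12(1+\lambda\sigma(-1)^\ell)$ be the proportion of friends in cluster $\ell$, and put $Y=\sum_{\ell\in H_r}(2c_\ell-1)\zeta^\ell$. Set
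$$T_\ell=\begin{cases}1&\ell\in H_r,\\ 2&\ell\notin H_r\text{ and }\langle Y,\zeta^\ell\rangle>0,\\ \infty&\text{otherwise.}\end{cases}$$
Define the ideal path and its velocity by
$$V_{\sigma,r}(\tau)=\sum_{T_\ell\le2}\big(c_\ell(\tau-T_\ell)-(1-c_\ell)\big)\zeta^\ell,\qquad U_{\sigma,r}=\sum_{T_\ell\le2}c_\ell\zeta^\ell .$$
The function $\Gamma(z)=\sum_\ell(-1)^\ell\phi(\langle z,\zeta^\ell\rangle)$ measures the correlation of a planar neuron with the labels.

**Lemma 4.3.** *For every type:*

- **(D1)** *$|\langle Y,\zeta^\ell\rangle|\ge d$ for all $\ell$.*
- **(D2)** *If $T_\ell=\infty$ and $\tau\ge3$, then $\langle V_{\sigma,r}(\tau),\zeta^\ell\rangle\le-\Omega(\tau)$.*
- **(D3)** *$\Lambda(\tau):=\sigma\Gamma(V_{\sigma,r}(\tau))$ does not depend on the type, and has sign $\chi(\tau)$ for $\tau\ge3$. The ratio $\Lambda(\tau)/\tau$ has a nonzero limit of sign $(-1)^{\lfloor k/2\rfloor}$.*
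- **(D4)** *Given $\sigma$ and $\ell$, the number of $r$ with $T_\ell=\infty$ is $k$ for even $k$, and $k+\sigma(-1)^\ell$ for odd $k$.*
- **(D5)** *For odd $k$, the terms of $U_{\sigma,r}$ with $(-1)^\ell=\sigma$ sum to $\beta U_{\sigma,r}$, where $\beta\in[0,1]$ does not depend on the type.*

#### 4.2.3 Following the Ideal Neuron for All Time

If $k$ is even, all samples form one *group*. If $k$ is odd, the clean samples and the flipped samples form two groups. The clocks are *synchronized up to $t$* if, for $1\le s\le t$,
$$G_{i'}^{(s)}\le2G_i^{(s)}\ \text{ for all }i,i',\qquad|G_i^{(s)}-G_{i'}^{(s)}|\le\sqrt\varepsilon\,\tau_s\ \text{ for }i,i'\text{ in the same group.}$$

Fix one representative in each nonempty group. If there is one such group, let $\bar\tau_t$ be its representative's clock. If there are two, let $\bar\tau_t=\beta G_{\rm clean}^{(t)}+(1-\beta)G_{\rm flipped}^{(t)}$. Then $\bar\tau_t$ increases with $t$, and under synchronization it lies in $[\tau_t/2,\tau_t]$.

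**Lemma 4.4.** *Consider a good run that is synchronized up to $t\ge3$, and let $j\in J_{\sigma,r}$. Each initially inactive sample $i$ has $T_{ij}=T_{\ell_i}$ if $T_{\ell_i}\le2$, and $T_{ij}>t$ otherwise. Moreover,*
$$v_j^{(t)}=\frac n{8k}\Big(V_{\sigma,r}(\bar\tau_t)+O(\sqrt\varepsilon\,\tau_t)\Big).\tag{3}$$

**Lemma 4.5.** *A good run is synchronized up to $t_1$. If the training set is balanced, it is synchronized for all time.*

The reason is that a sample whose clock runs ahead has a larger margin, which slows its clock. It remains to average over the types. Put
$$\Psi_\ell(\tau,b)=\frac12\sum_{\sigma,r}\sigma\,Q_r(\sigma b)\,\phi\big(\langle V_{\sigma,r}(\tau),\zeta^\ell\rangle\big).$$

**Lemma 4.6.** *In a good run synchronized up to $t\ge3$, the function $F_t=\frac{2n}\alpha f(\cdot\,;W^{(t)})$ is $3\sqrt{np}\,\tau_t$-Lipschitz, and*
$$\mathbb E_\xi F_t(\nu_\ell+\xi)=\frac{n\|\mu\|^2}{8k}\Big(\Psi_\ell(\bar\tau_t,b)+O(\sqrt\varepsilon\,\tau_t)\Big).$$

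At $b=0$, symmetry gives $\Psi_\ell=(-1)^\ell\Lambda/(4k)$. The test error bound then follows from (D3) and Gaussian concentration. The appendix contains all proofs.

## 5 Discussion

We have shown that the mechanism behind grokking on XOR can drive test accuracy to either extreme. Interpolation, vanishing training loss and alignment of neurons with their own class do not together imply accuracy above zero. Once a sample has been active, its own noise vector controls its gate, so GD has no reason to correct what the neuron does on fresh points from the same cluster.

Two questions remain. First, (A4) makes whole clusters activate at once. We do not know the outcome when the step is small relative to the initialization. Second, for i.i.d. data the probability in Theorem 3.3(c) does not tend to one (see Appendix A.4.4), and we do not describe unbalanced runs after time $t_1$.

## A Appendix

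### A.1 Properties of the Training Data and the Initialization

**Proof of Lemma 4.1.** We use three standard tail bounds:

- $\mathbb P(\|\Pi\xi_i\|>4\sqrt{\log n})=n^{-8}$.
- $\mathbb P(|\|\xi_i\|^2-p|>8\sqrt{p\log n})\le2n^{-8}$.
- For $i\ne i'$, given $\xi_{i'}$ with $\|\xi_{i'}\|^2\le2p$, we have $\mathbb P(|\langle\xi_i,\xi_{i'}\rangle|>6\sqrt{p\log n})\le2n^{-9}$.

Take a union bound. The two cross terms in $\langle x_i,x_{i'}\rangle$ then total at most $8\|\mu\|\sqrt{\log n}\le8\sqrt{p\log n}$. ∎

**Proof of Lemma 4.2.** With probability $1-o(1)$ we have $\|W^{(0)}\|_F^2\le4\omega_{\rm init}^2mp$. By (A4), this gives (C1).

The vector $(s_{ij}^{(0)})_i$ is the sign pattern of a Gaussian vector with correlation matrix $\Sigma$, where $|\Sigma_{ii'}|\le4/(Cn)$ for $i\neq i'$ by (2). Hence
$$\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,I)\big)\le\tfrac12\|\Sigma-I\|_F^2=o(1).$$
By Pinsker's inequality, the law of the pattern is within total variation $o(1)$ of that of $((1+e_i)/2)_i$, where the $e_i$ are independent uniform signs. Under this replacement,
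$$\sigma_jh_j=b+\sqrt{2/n}\sum_ie_iy_i\zeta^{\ell_i}.$$
The random term has covariance $I_2+O(\Delta/\sqrt n)=I_2+o(1)$.

We apply the following bound of [Ben05]. If $X_i$ are independent centered vectors in $\mathbb R^2$ whose sum has invertible covariance $K$, then on every convex set the law of $\sum X_i$ differs from $N(0,K)$ by at most a universal constant times $\sum\mathbb E\|K^{-1/2}X_i\|^3$. It follows that, given $\sigma_j$, the law of $h_j$ is within $o(1)$ of $N(\sigma_jb,I_2)$ on convex sets. This remains true after conditioning on one $e_i$.

The set $\{z\in S_r:|\langle z,\zeta^\ell\rangle|\ge\varepsilon\text{ for all }\ell\}$ is convex and has mass $Q_r(\sigma b)+O(\varepsilon)$ under $N(\sigma b,I_2)$. The counting condition in the definition of regularity fails with probability $o(1)$, by Hoeffding's inequality. So (C2) and (C3) hold in expectation.

The neurons are independent given the data. Each of the $O(n)$ proportions is therefore within $\varepsilon$ of its mean except with probability $2e^{-2\varepsilon^2m}$. A union bound and (A5) finish the proof. ∎

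### A.2 Properties of the Ideal Neuron

**Proof of Lemma 4.3.** Rotation by $\zeta$ carries the construction for type $(\sigma,r)$ to that for $(-\sigma,r+1)$. Conjugation carries it to that for $(\sigma,-r-1)$. These maps act transitively on types. Also $\Gamma(\zeta z)=-\Gamma(z)$ and $\Gamma(\bar z)=\Gamma(z)$. So $\Lambda$ is independent of the type, and it suffices to treat the type $(+,k)$, for which $H_k=\{1,\dots,2k\}$.

Let $Z=e^{\mathrm i\theta/2}/(2\sin\frac\theta2)$ and $d_0=\tan\frac\theta2$. Summing geometric series with $\zeta^k=\mathrm i$ gives
$$\sum_{\ell=1}^{2k}\zeta^\ell=2\mathrm iZ,\qquad\sum_{\ell=1}^{3k}\zeta^\ell=(\mathrm i-1)Z,$$
$$\sum_{\ell=1}^{2k}(-\zeta)^\ell=-2d_0Z,\qquad\sum_{\ell=1}^{3k}(-\zeta)^\ell=-(1+(-1)^k\mathrm i)d_0Z.$$

*(D1).* We obtain $Y=-2dZ$. This vector has length $\lambda/\cos\frac\theta2$ and bisects $S_{2k}$. Thus $|\langle Y,\zeta^\ell\rangle|\ge|Y|\sin\frac\theta2=d$.

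*(D2).* Since $H_{2k}=\{k+1,\dots,3k\}$, we have $T_\ell=2$ for $2k<\ell\le3k$ and $T_\ell=\infty$ for $-k<\ell\le0$. Therefore
$$\begin{aligned}V(\tau)&=(\tau-3)\sum_{\ell=1}^{3k}c_\ell\zeta^\ell+\sum_{\ell=1}^{3k}(2c_\ell-1)\zeta^\ell+\sum_{\ell=1}^{2k}c_\ell\zeta^\ell\\&=\frac Z2\Big[-\big((1+d)(\tau-3)+4d\big)+\mathrm i\,(1-(-1)^kd)(\tau-1)\Big].\end{aligned}\tag{4}$$
For $\tau\ge3$, the bracket has real part $-\Omega(\tau)$ and positive imaginary part. (For even $k$ we have $d<1$.) For $-k<\ell\le0$, the number $\zeta^\ell/Z$ lies in the open fourth quadrant. This proves (D2).

*(D3).* On the closure of $S_k$,
$$\Gamma(z)=\langle z,-2d_0Z\rangle=\frac{|z|\sin\big(\arg z-(k+\tfrac12)\theta\big)}{\cos(\theta/2)}.$$
Combining this with $\Gamma(\zeta z)=-\Gamma(z)$ shows that, for all $z\neq0$,
$$\operatorname{sgn}\Gamma(z)=(-1)^k\operatorname{sgn}\sin\big(2k(\arg z-\theta/2)\big).$$
By (4), $\arg V(\tau)=\theta/2+\pi-\psi(\tau)$. Hence $\operatorname{sgn}\Lambda(\tau)=\chi(\tau)$.

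Next, $\Lambda(\tau)/\tau\to\Gamma(U_{+,k})$, whose sign is $(-1)^{k+1}\operatorname{sgn}\sin(2k\psi(\infty))$.

- For odd $k$, we have $\psi(\infty)=\pi/4$, and the sign is $(-1)^{(k-1)/2}$.
- For even $k$, we have $\psi(\infty)=\pi/4-\arctan d$ with $0<2k\arctan d\le\pi/2$, and the sign is $(-1)^{k/2}$.

*(D4).* Each of the $4k$ types with $\sigma=+$ has $T_\ell=\infty$ for $\lceil k/2\rceil$ even and $\lfloor k/2\rfloor$ odd values of $\ell$. Rotation by $\zeta^2$ is transitive on the $2k$ clusters of each parity. Double counting gives $2\lceil k/2\rceil$ types for each even cluster and $2\lfloor k/2\rfloor$ for each odd cluster. Rotation by $\zeta$ gives the case $\sigma=-$.

*(D5).* For odd $k$, the even and odd terms of $U_{+,k}$ sum to $(1-\eta)(1+d_0)(\mathrm i-1)Z/2$ and $\eta(1-d_0)(\mathrm i-1)Z/2$ respectively. Since $d_0\le1$, both are nonnegative multiples of one vector. ∎

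**Proof of Proposition 3.2.** Part (a) follows from (D3).

For (b), note that $0<\psi<\pi/2$, which settles $k=1$. For $k=2$ we have $\chi=\operatorname{sgn}(\psi-\pi/4)$. The numerator of the fraction defining $\psi(t)$, minus its denominator, equals $2-2dt$. Finally, $1/d=(1+\sqrt2)/\lambda$.

For (c) we may assume $k\ge8$, so that $d<0.1$. Write $\tan\psi(\tau)=A(\tau-1)/(\tau-B)$, where
$$A=\frac{1-(-1)^kd}{1+d}\in[0.8,1],\qquad B=\frac{3-d}{1+d}\in[2.6,3].$$
For $\tau\ge6$,
$$-\psi'(\tau)=\frac{A(B-1)}{(\tau-B)^2+A^2(\tau-1)^2}\in\Big[\frac1{2\tau^2},\frac3{\tau^2}\Big].$$
Starting from $t_0=\lceil3\sqrt k\rceil$, the phase $2k\psi(t)$ decreases by at most $2/3$ per step, and by at least $k/t_0\ge\sqrt k/4$ in total. At integer times it therefore visits at least $\sqrt k/(4\pi)-2$ consecutive intervals of the form $(a\pi,(a+1)\pi)$ with $a\in\mathbb Z$. The sign $\chi$ alternates on these intervals. ∎

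### A.3 Trajectory Analysis of the Neurons

Throughout this section the run is good. We have $F_t(x)=\frac1m\sum_j\sigma_j\phi(\langle u_j^{(t)},x\rangle)$ and $|\gamma_i^{(t)}-1|\le|z_i^{(t)}|/2$.

#### A.3.1 Basic Estimates

By (C1) and Cauchy–Schwarz, and then (A2) and (A3),
$$\frac1m\sum_j|\langle u_j^{(0)},x\rangle|\le\frac4C\sqrt{\frac nm}\,\|\mu\|^2\frac{\|x\|}{\sqrt p},\qquad|\gamma_i^{(0)}-1|=o\Big(\frac1{\sqrt{nm}}\Big).\tag{5}$$
In particular, $\tau_t\ge1/2$ for $t\geq1$. Substituting (B1), (C1) and (A1) into (1) gives, for all $i,j$ and $t\ge1$,
$$\langle u_j^{(t)},x_i\rangle=\sigma_jy_i\,p\,\rho_{ij}^{(t)}+\|\mu\|^2\langle v_j^{(t)},\zeta^{\ell_i}\rangle+o(\sqrt n\|\mu\|^2\tau_t).\tag{6}$$
Since $|v_j^{(t)}|\le n\tau_t$, assumption (A2) yields
$$\big|\langle u_j^{(t)},x_i\rangle-\sigma_jy_i\,p\,\rho_{ij}^{(t)}\big|\le2p\tau_t/C.\tag{7}$$
Since $\phi$ is 1-Lipschitz, it follows that
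$$z_i^{(t)}=\frac{\alpha p}{2n}\Big(\frac1m\sum_{j:\sigma_j=y_i}\rho_{ij}^{(t)}+o(\tau_t)\Big).\tag{8}$$
Using $\tau_t\le2t$, we get $|\gamma_i^{(t)}-1|\le\alpha pt/n\le t/C$ for $t\ge1$. Hence
$$G_i^{(t)}=t+o(1)\ \text{ for }t=O(1),\qquad|G_i^{(t)}-t|\le2\varepsilon t\ \text{ for }t\le t_1.\tag{9}$$

**Lemma A.1.** *Suppose the run is synchronized up to $t$, and that $T=T_{ij}$ satisfies $T\le2$ and $T<t$. If $i$ is a friend of $j$, then*
$$\rho_{ij}^{(t)}=G_i^{(t)}-G_i^{(T)}=G_i^{(t)}-T+o(1).$$
*If $i$ is a foe of $j$, then $\rho_{ij}^{(t)}=1+o(\tau_t)$.*

*Proof.* Suppose a friend is active at times $T,\dots,s-1$, where $T<s\le t$. By (9), $G_i^{(T)}\le\frac34G_i^{(T+1)}$. So $\rho_{ij}^{(s)}\ge G_i^{(s)}/4\ge\tau_s/8$. By (7), the sample is active at time $s$. Induction gives the first claim.

If a foe is active only once before time $t$, then $\rho_{ij}^{(t)}=\gamma_i^{(T)}=1+o(1)$. Otherwise, let $s\in(T,t)$ be its last active time before $t$. By (7),
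$$\tfrac12\le\rho_{ij}^{(s)}\le2\tau_s/C.$$
Hence $1\le4\tau_t/C$ and $\rho_{ij}^{(t)}\le\rho_{ij}^{(s)}+2\le10\tau_t/C$. Both $1$ and $\rho_{ij}^{(t)}$ are then $o(\tau_t)$, and so is their difference. ∎

#### A.3.2 Proof of Lemma 4.4

By regularity and $\Delta\le1/\varepsilon$, the initially active part and the initially inactive part of cluster $\ell$ each contain
$$\frac n{8k}c_\ell+O(\varepsilon n)\ \text{ friends}\qquad\text{and}\qquad\frac n{8k}(1-c_\ell)+O(\varepsilon n)\ \text{ foes}.\tag{10}$$

*Step 1.* By (5), $v_j^{(1)}=\sqrt{n/8}\,(h_j+o(1))$. An initially inactive sample has $\rho_{ij}^{(1)}=0$. By (6) and regularity, it is active at time $1$ exactly when $\ell_i\in H_r$.

*Step 2.* By Lemma A.1 and (9), the coefficient $\rho_{ij}^{(2)}$ equals, up to $o(1)$:

- $2$ for initially active friends;
- $1$ for initially active foes and for samples with $T_{ij}=1$;
- $0$ for all other samples.

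The vectors $\zeta^\ell$ sum to zero over each parity class. So by (10), the initially active samples contribute $O(\varepsilon n)$ to $v_j^{(2)}$, and
$$v_j^{(2)}=\frac n{8k}\big(Y+O(\varepsilon)\big).$$
By (6) and (D1), a sample that has not yet been active becomes active at time $2$ exactly when $\langle Y,\zeta^{\ell_i}\rangle>0$.

*Steps $3\le s\le t$.* Assume inductively that no initially inactive sample with $T_{\ell_i}=\infty$ has been active before time $s$. These samples have $\rho_{ij}^{(s)}=0$. Lemma A.1 applies to all the others.

Replace each clock by that of its group's representative. This changes $v_j^{(s)}$ by $O(\sqrt\varepsilon\,n\tau_s)$. Up to $o(\tau_s)$, the coefficient of an initially active sample now depends only on its label and the parity of its cluster. These samples therefore cancel as in Step 2.

By (10), the remaining samples of a cluster with $T_\ell\le2$ contribute
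$$\frac n{8k}\big(c_\ell(G-T_\ell)-(1-c_\ell)\big)\zeta^\ell+O(\varepsilon n\tau_s),$$
where $G$ is the representative clock of the friends in that cluster. These friends are clean exactly when $(-1)^\ell=\sigma$. Summing over $\ell$, and using (D5) if there are two groups, gives (3) at time $s$.

By (9), $\bar\tau_s\ge3-o(1)$, and $V_{\sigma,r}$ is $O(1)$-Lipschitz. So (3), (6) and (D2) show that every initially inactive sample with $T_{\ell_i}=\infty$ satisfies
$$\langle u_j^{(s)},x_i\rangle\le\frac{n\|\mu\|^2}{8k}\big(-\Omega(\tau_s)+O(\sqrt\varepsilon\,\tau_s)\big)<0.$$
This closes the induction. ∎

#### A.3.3 Proof of Lemma 4.5

Synchronization up to $t_1$ follows from (9). Now let the training set be balanced, and assume synchronization up to some $t\ge t_1$. By (9) and (A3), $\tau_t\ge(\varepsilon C-1)/2$, so additive constants are $o(\tau_t)$.

Since $|b|=O(\varepsilon)$, we have $Q_r(\pm b)=1/(4k)+O(\varepsilon)$. Let $N_i$ be the count in (D4) for $(\sigma,\ell)=(y_i,\ell_i)$. By (C2), (C3) and Lemma 4.4, the regular neurons with $\sigma_j=y_i$ and $T_{ij}\le2$ form a fraction $\kappa_i+O(\varepsilon)$ of all neurons, where
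$$\kappa_i=\frac12-\frac{N_i}{16k}\in\Big[\frac38,\frac12\Big].$$
By (D4), $\kappa_i$ is constant on each group. The other regular neurons with $\sigma_j=y_i$ have $\rho_{ij}^{(t)}=0$. So (8) and Lemma A.1 give
$$z_i^{(t)}=\frac{\alpha p}{2n}\big(\kappa_iG_i^{(t)}+O(\varepsilon\tau_t)\big).\tag{11}$$
We check both conditions at time $t+1$. Recall that $\gamma_i\in(0,2)$ is a decreasing function of $z_i$, and that $\tau_{t+1}\geq\tau_t$.

*Samples in the same group.* If $G_{i'}^{(t)}-G_i^{(t)}\le\sqrt\varepsilon\,\tau_t/2$, then the next difference is at most $\sqrt\varepsilon\,\tau_t/2+2\le\sqrt\varepsilon\,\tau_t$. Otherwise (11) gives $z_{i'}^{(t)}>z_i^{(t)}$, and the difference decreases.

*Arbitrary samples.* If $G_{i'}^{(t)}-2G_i^{(t)}\le-2$, this quantity is still nonpositive at time $t+1$. Otherwise,
$$\kappa_{i'}G_{i'}^{(t)}-\kappa_iG_i^{(t)}\ge\tfrac14G_i^{(t)}-\tfrac34\ge\tfrac18\tau_t-1.$$
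Then (11) gives $z_{i'}^{(t)}>z_i^{(t)}$, and $G_{i'}-2G_i$ decreases. ∎

#### A.3.4 Proof of Lemma 4.6

By (1), (2) and (C1), $\|u_j^{(t)}\|\le3\sqrt{np}\,\tau_t$. This gives the Lipschitz bound. With (A1), it also gives
$$\mathbb E_\xi|F_t(\nu_\ell+\xi)-F_t(\nu_\ell)|\le\max_j\|u_j^{(t)}\|=o(n\|\mu\|^2\tau_t).$$
By (B2) and (C1),
$$\langle u_j^{(t)},\nu_\ell\rangle=\|\mu\|^2\big(\langle v_j^{(t)},\zeta^\ell\rangle+o(n\tau_t)\big).$$
Average over $j$, using (3) and (C2) for the regular neurons and $|v_j^{(t)}|\le n\tau_t$ for the remaining $O(\varepsilon)$ fraction. ∎

### A.4 Proof of the Main Theorems

#### A.4.1 Interpolation

Consider a good run synchronized up to $t\ge1$. By (C3), sample $i$ is an initially active friend of at least a fraction $\frac14-O(\varepsilon)$ of the neurons. For these, Lemma A.1 gives $\rho_{ij}^{(t)}=G_i^{(t)}\ge\tau_t/2$. By (8),
$$z_i^{(t)}\ge\frac{\alpha p\,\tau_t}{20n}>0.$$

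Suppose synchronization holds forever. If $\tau_t$ were bounded, then (8) would bound the margins. Each $\gamma_i^{(t)}$ would then be bounded below, contradicting the boundedness of $\tau_t$. So $\tau_t\to\infty$, all margins diverge, and $\widehat L(W^{(t)})\to0$.

#### A.4.2 One-Step Test Accuracy

Condition on data satisfying (B1), (B2) and $\Delta\le1/\varepsilon$. Define
$$A_j=\sum_is_{ij}^{(0)}y_ix_i,\qquad L=\frac12\sum_iy_ix_i,\qquad D=\frac{\|\mu\|^2}\varepsilon\sqrt{\frac nm},$$
$$\tilde F(x)=\frac1m\sum_j\sigma_j\phi(\sigma_j\langle A_j,x\rangle).$$
For any vector $A$, a test point satisfies $\mathbb E_x\langle A,x\rangle^2\le\|A\|^2+\|\mu\|^2\|\Pi A\|^2$.

Write $u_j^{(1)}=\sigma_jA_j+u_j^{(0)}+R_j$. On the event (C1), the bounds (2), (5) and (B2) give $\|R_j\|\le2\sqrt{p/m}$ and $\|\Pi R_j\|\le2\|\mu\|\sqrt{n/m}$. Together with the first bound in (5), this gives $\mathbb E_x|F_1(x)-\tilde F(x)|=O(D)$.

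For fixed $x$, the summands of $\tilde F(x)$ are i.i.d. with mean $\frac12\langle L,x\rangle$, because $\phi(z)-\phi(-z)=z$. The covariance matrix of $(s_{ij}^{(0)})_i$ has entries $\frac1{2\pi}\arcsin\Sigma_{ii'}$, so its row sums bound its norm by $1$. Thus
$$\mathbb E\|\Pi A_j\|^2\le\|\Pi L\|^2+\sum_i\|\Pi x_i\|^2=O(n\|\mu\|^2/\varepsilon^2).$$
Also $\|A_j\|^2\le4np\le\|\mu\|^4$. Hence $\mathbb E(\tilde F(x)-\frac12\langle L,x\rangle)^2=O(D^2)$. By Markov's inequality, with probability $1-o(1)$ over the initialization and $x$,
$$\big|F_1(x)-\tfrac12\langle L,x\rangle\big|\le C^{1/4}D.$$

We next show that $|\langle L,x\rangle|>2C^{1/4}D$ with probability $1-o(1)$ in each of the two cases we need.

*Case $m\ge C\|\mu\|^4/p$.* Here $D\le\sqrt{np/C}/\varepsilon$. Given the test cluster, $\langle L,x\rangle$ is Gaussian with variance $\|L\|^2\ge np/16$, by (2). The claim follows.

*Case of i.i.d. data.* Here we include the randomness of the data. By (B2) and $\|L\|\le\sqrt{np}$, with probability $1-o(1)$,
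$$\langle L,\nu_\ell+\xi\rangle=\sqrt{n/8}\,\|\mu\|^2\big(\langle b,\zeta^\ell\rangle+o(1)\big).$$
By the central limit theorem, $b$ converges in law to $N(0,I_2)$. Since $m\ge C$, we have $C^{1/4}D=o(\sqrt n\|\mu\|^2)$. The claim follows.

In both cases, $\operatorname{sgn}F_1(x)=\operatorname{sgn}\langle L,x\rangle$ with joint probability $1-o(1)$. By Markov's inequality, outside a set of runs of probability $o(1)$, the two classifiers disagree on test mass $o(1)$. The linear classifier has error $1/2$, so the network has error $\frac12+o(1)$.

#### A.4.3 Proof of Theorem 3.1

By Lemmas 4.1, 4.2 and 4.5, with probability $1-o(1)$ the run is good and synchronized forever. The first two claims were proved in A.4.1 and A.4.2.

For the third, we first show that
$$\chi(t)\Lambda(\bar\tau_t)=\Omega(\tau_t)\qquad\text{for integers }t\ge3\text{ with }\chi(t)\ne0.\tag{12}$$
By (D3), there is an integer $t_*=t_*(k,\eta)\ge3$ such that $(-1)^{\lfloor k/2\rfloor}\Lambda(\tau)=\Omega(\tau)$ for all real $\tau\ge t_*$. If $t>t_*$, then $\bar\tau_t\ge\bar\tau_{t_*+1}\ge t_*$ by (9), and (12) follows. For the finitely many $t\le t_*$, we have $\bar\tau_t=t+o(1)$, and (12) follows from (D3) and continuity.

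The definition of $\Psi$, (D3) and the rotation symmetry give
$$\sum_\ell(-1)^\ell\Psi_\ell(\tau,b)=\Lambda(\tau),\qquad\Psi_{\ell+1}(\tau,-\zeta b)=-\Psi_\ell(\tau,b).\tag{13}$$
So $\Psi_\ell(\tau,0)=(-1)^\ell\Lambda(\tau)/(4k)$. Since $|b|=O(\varepsilon)$, replacing $b$ by $0$ changes $\Psi_\ell(\bar\tau_t,b)$ by $O(\varepsilon\tau_t)$. By Lemma 4.6 and (12), for every $\ell$,
$$\chi(t)(-1)^\ell\,\mathbb E_\xi F_t(\nu_\ell+\xi)=\Omega(n\|\mu\|^2\tau_t).$$

A $K$-Lipschitz function of a standard Gaussian vector falls $a$ or more below its mean with probability at most $e^{-a^2/(2K^2)}$. Taking $K=3\sqrt{np}\,\tau_t$ gives
$$\mathbb P_\xi\big(\chi(t)(-1)^\ell F_t(\nu_\ell+\xi)\le0\big)\le\exp\big(-\Omega(n\|\mu\|^4/p)\big).$$
Averaging over $\ell$ completes the proof. ∎

#### A.4.4 Proof of Theorem 3.3

*(a)* The normalized counts $(n_{\ell,y}-nq_{\ell,y})/\sqrt n$ converge jointly to a centered Gaussian vector. This vector gives positive mass to every neighborhood of zero, so $\mathbb P(\Delta\le\varepsilon)$ is bounded below. Apply Theorem 3.1 on this event, and use the i.i.d. case of A.4.2 at $t=1$.

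*(b)* The variances of the counts sum to at most $n$, so $\mathbb P(\Delta>1/\varepsilon)\le\varepsilon^2$. With probability at least $1-\varepsilon^2-o(1)$, the run is therefore good and synchronized up to $t_1$. Sections A.4.1 and A.4.2 give the first two claims. By Lemma 4.6 and (13), for every value of $b$,
$$\mathbb E[\tilde yF_t(x)]=\frac{n\|\mu\|^2}{32k^2}\big(\Lambda(\bar\tau_t)+O(\sqrt\varepsilon\,\tau_t)\big).$$
The proof of (12) used synchronization but not balance. It gives the last claim.

*(c)* Here $U_{+,2}=\zeta^2+\zeta^4+\zeta^6=\zeta^4$. By symmetry, $U_{\sigma,r}=\zeta^{r+2}$ if $\sigma=(-1)^r$, and $U_{\sigma,r}=\zeta^{r-1}$ otherwise. The types with $\langle U_{\sigma,r},1\rangle>0$ are:

- $(+,1)$ and $(+,6)$, with inner product $1$;
- $(-,0)$, $(-,2)$, $(-,5)$ and $(-,7)$, with inner product $1/\sqrt2$.

Using $Q_r(-b)=Q_{r+4}(b)$, and writing $Q_r$ for $Q_r(b)$, we obtain
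$$\Psi_0(\tau,b)=\frac{\tau}{2\sqrt2}\Big[(\sqrt2-1)(Q_1+Q_6)-(Q_3+Q_4)\Big]+O(1).\tag{14}$$

Both $S_1\cup S_6$ and $S_3\cup S_4$ have standard Gaussian mass $1/4$. Let $\Phi$ be the standard normal distribution function. If $|b|\le1/3$, the Neyman–Pearson lemma places their masses under $N(b,I_2)$ between
$$\Phi\big(\Phi^{-1}(\tfrac14)-\tfrac13\big)>0.156\qquad\text{and}\qquad\Phi\big(\Phi^{-1}(\tfrac14)+\tfrac13\big)<0.367.$$
The bracket in (14) is then below $-0.003$. By (13), $(-1)^\ell\Psi_\ell(\tau,b)\le-\Omega(\tau)$ for all $\ell$ once $\tau$ exceeds a universal constant. Lemma 4.6, (9) and Gaussian concentration give the error bound. Finally,
$$\mathbb P(|b|\le1/3)=1-e^{-1/18}+o(1)>0.053,$$
and the run fails to be good with probability at most $\varepsilon^2+o(1)$. ∎

**Remark.** For real $b>0$, we have $Q_3+Q_4\le\Phi(-b)$ and $Q_1+Q_6\ge\Phi(-b/\sqrt2)-\Phi(-b)$. So the bracket in (14) is positive on a nonempty open set of $b$, and there the cluster at $\nu_0$ is classified correctly at all large enough $t\le t_1$. This is why the probability in (c) does not tend to one.
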